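# LOCATING A SOLUTION OF A TALL LINEAR PROGRAM TAKES $\Omega((n/\log n)^{1/3})$ INEXACT NEWTON STEPS, EVEN WITH RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following methods for linear programming differ in their barriers, weights and regularizations, but they read the constraint matrix $A$ in much the same way. We prove a lower bound that depends only on this way of reading. It concerns well-conditioned programs with $n$ variables and polynomially many constraints. Let a randomized method compute $K$ products $Ax$ in $k$ rounds. Give it, free of charge, unlimited computation and a fixed polynomial number of products $A^Ty$ and of normal matrices $A^TDA$, the latter to a fixed inverse-polynomial relative accuracy. If it approximates the optimal value or the least 2-norm solution to within $1/4$, then $k^2K=\Omega(n/\log n)$. Consequently, a Newton-type method that tolerates inverse-polynomial errors in its linear solves needs $\Omega((n/\log n)^{1/3})$ steps, whatever path it follows. The upper bound of Lee and Sidford is $\sqrt n$, up to logarithmic factors.

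**Key words.** Linear programming, path-following algorithm, oracle complexity, randomized lower bound, least 2-norm solution.

**AMS subject classifications.** 90C05, 90C51, 90C60, 68Q17

## 1. Introduction.

We study the problem

$$\min\{c^Tx:\ Ax\ge b,\ x\ge0\},\tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ and $m$ bounded by a polynomial in $n$. A typical path-following iteration solves a system

$$(E+A^TDA)\Delta x=f,\tag{1.2}$$

in which $D$ and $E$ are positive semidefinite. It then computes $A\Delta x$ to update the slacks. Renegar [15] showed that $O(\sqrt{m+n})$ such iterations halve the optimality gap. Lee and Sidford [12] reduced this number to $\sqrt n$, up to logarithmic factors, by reweighting the path with the help of random projections.

Zhao and Li [19] changed the path in another way. Their regularized central path exists for every linear program and may lie outside the feasible set. It ends at the least 2-norm solution whenever there is a solution. They asked how fast their algorithm and its modifications can be. Their Newton system still has the form (1.2), and this suggests a more general question. If any path may be used, and randomization too, can the number of steps be made polylogarithmic?

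Two classes of lower bounds bear on this question. The first concerns methods tied to a central path. Todd and Ye [18] proved a cube-root bound for a family of long-step primal-dual algorithms. Deza, Nematollahi and Terlaky [9] used redundant constraints to force many turns of the path. Allamigeon et al. [1, 2] obtained exponential bounds, on programs with very large coefficients, for the logarithmic barrier and then for all self-concordant barriers. A method that leaves the path in question is not subject to these results.

The second class uses the oracle framework of Nemirovski and Yudin [13] and counts matrix-vector products. The closest results to ours are those of Kornowski and Shamir [11] for matrix games and of Diakonikolas and Kornowski [10] for packing and covering programs. Both treat deterministic methods that have no linear solver. Randomized bounds are known for linear equations [4, 8], but a linear solver disposes of those instances in one step.

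The purpose of this paper is to answer the question in the negative for all randomized methods that tolerate small errors in (1.2). We assume nothing about the path, the barrier, the feasibility of the iterates, or the memory of the method. The hard programs have bounded data and a known interior point, and constant accuracy is already hard to reach. With a relative error $\eta$ allowed in each solve, the number of solves and products is at least a constant times

$$\frac{(n/\log n)^{1/3}}{\lceil\log(1/\eta)/\log n\rceil}.$$

Two restrictions should be noted. The bound is in terms of the number of variables, and our programs have many more constraints than variables. Also, products are exact in our model, but solves are not: we do not cover methods that work only when $\eta=0$.

The proof hides a chain of pointers in the constraints. Pointer chasing is a standard source of bounds on rounds [14], and Assadi, Chen and Khanna [3] introduced a version with hidden pointers for streaming problems. Truncated likelihood ratios were applied to adaptive matrix-vector queries by Simchowitz, El Alaoui and Recht [17]. Our use of leverage scores within subsets is related to [6]. The ingredient specific to linear programming is sparse *nonnegative* noise. It is large enough to conceal a negative coefficient, and its sign keeps it from cutting off the intended solution.

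Section 2 defines the model and states the main theorem. The hard programs are constructed in Section 3 and analyzed in Section 4. Section 5 deduces the bounds for Newton-type methods, and Section 6 concludes.

Logarithms are natural unless a base is shown. We write $B\preceq C$ when $C-B$ is positive semidefinite, and $\|z\|_H=(z^THz)^{1/2}$. An unmarked norm is Euclidean. The distance between two probability laws is their total variation distance.

## 2. Slack evaluations.

We first specify the programs and the task.

**DEFINITION 2.1.** *The class $\mathcal L(n,m)$ consists of the programs (1.1) with $n$ variables and at most $m$ rows whose data lie in $[-2,2]$ and whose feasible set $\mathcal P$ satisfies*

$$[0,1/(2n^2)]^n\subseteq\mathcal P\subseteq[0,1]^n.$$

*A method* solves *such a program if it returns a number within $1/4$ of the optimal value, or a point within $1/4$, in the $\infty$-norm, of some optimal solution.*

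In particular, locating the least 2-norm solution to within $1/4$ solves the program. So does finding a feasible point with objective error at most $1/4$.

**DEFINITION 2.2.** *A $(k,K,Q)$-method is given the dimensions, $b$ and $c$. It works in at most $k$ rounds. In each round it submits a list of vectors $x\in\mathbb R^n$ and receives the exact products $Ax$, with at most $K$ vectors submitted in total. At any time it may also request an exact product $A^Ty$, at most $Q$ times in total. Its requests and its output are arbitrary measurable functions of the earlier answers and of its own random choices.*

The main result is as follows.

**THEOREM 2.1.** *For every integer $\kappa\ge1$ there is a constant $\gamma>0$ with the following property. Let $n\ge2$, $k\ge1$ and $K\ge1$ be integers with*

$$k^2K\le\gamma\,n/\log n.\tag{2.1}$$

*Then there is a probability distribution on $\mathcal L(n,n^{2\kappa+26})$ such that every $(k,K,n^\kappa)$-method solves a program drawn from it with probability at most $3/5$.*

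One round with $K=n$ reveals all of $A$. Thus, for polylogarithmic $k$, the theorem determines the necessary number of products $Ax$ up to logarithmic factors.

## 3. Construction.

Fix $\kappa,n,k,K$ satisfying (2.1). A small $\gamma$ forces $n$ to be large, and we assume throughout that $n$ is large in terms of $\kappa$. Put

$$\theta=\frac1{4\kappa+56},\qquad \sigma^2=\frac{\theta}{\log n},\qquad\tau=n^{-2},\qquad M=n^{2\kappa+24},$$

$$T=2k,\qquad s=400K/\theta,\qquad J=\lceil14\log_2n\rceil .$$

Choose a prime $q$ with $800JT\le q\le1600JT$, and let $r=qs$. Note that $r$ is even. Since $(T+1)r=O(k^2K\log n)$, we can choose $\gamma$ so that

$$(T+1)r\le n.$$

Let $W$ be a set of $r$ *addresses*. The variables are $x_{t,u}$, for *layers* $t=0,\dots,T$ and addresses $u\in W$, together with $n-(T+1)r$ spare variables.

We use the following tail bound. If $X$ is binomial or hypergeometric, then $\Pr(X\ge j)\le(\mathbb EX)^j/j!$ for integers $j\ge1$. Hence

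$$\Pr(X\ge\lambda)\le2^{-\lambda}\quad\text{whenever }\lambda\ge6\,\mathbb EX.\tag{3.1}$$

The noise will be placed on the following sets.

**LEMMA 3.1.** *There is a list of $N\le n$ partitions of $W$ into $q$ blocks of size $s$, and there are $M$ tuples of $J$ partitions from the list, with the two properties below. Here the* mask *$S_i(u)$ is the union of the blocks containing $u$ in the partitions of the $i$th tuple, with $u$ removed.*

*(i) For every set $Z$ of at most $N/2$ partitions from the list, at most $n^{-13}M$ tuples have all their members in $Z$.*

*(ii) For all $u\ne w$, there are at most $6JM/q$ indices $i$ with $w\in S_i(u)$.*

*Proof.* Let $h\ge1$ be the least integer with $q^h\ge s$. Identify $W$ with $\mathbb Z_q\times Y$, where $Y\subseteq\mathbb Z_q^h$ has $s$ elements. For $a\in\mathbb Z_q^h$, partition the points $(z,y)$ according to the value of $z+a^Ty$. This gives $N=q^h\le qs\le n$ partitions. Two distinct points share a block in at most a fraction $1/q$ of them.

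Choose all members of all tuples independently and uniformly. The count in (i) has mean at most $2^{-J}M\le n^{-14}M$. The count in (ii) has mean at most $JM/q$. By (3.1), the probability that (i) or (ii) fails is at most

$$2^N2^{-n^{-13}M}+r^22^{-6JM/q}<1.\qquad\square$$

We fix these masks, an address $u_0$, and a set $F\subset W$ with $|F|=r/2$. The method may know all of them.

**CONSTRUCTION 3.1.**

*Step 1. (Pointers)* Choose independent uniform permutations $\pi=(\pi_0,\dots,\pi_{T-1})$ of $W$. Define the *main chain*, which starts at $u_0$, by $u_{t+1}=\pi_t(u_t)$.

*Step 2. (Rows)* For each $t<T$ and each $u,v\in W$, create a *group* $(t,u,v)$ of $M$ constraints. Its $i$th constraint is

$$\alpha\,x_{t,u}+\sum_{w\in S_i(u)}\alpha_w\,x_{t,w}+x_{t+1,v}\ \ge\ -1/n.\tag{3.2}$$

Here $\alpha\sim N(0,\tau^2)$ and $\alpha_w\sim N(1,\sigma^2)$. All these coefficients are independent, within and across rows.

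*Step 3. (Marks)* Independently for each $t<T$ and $u\in W$, *mark* a uniformly random set of $q$ rows of the group $(t,u,\pi_t(u))$. In each marked row, replace $\alpha$ by $\alpha-1$.

*Step 4. (Budgets and objective)* Add the constraint $\sum_ux_{t,u}\le1$ for each layer, and the same constraint for the spare variables. Require $x\ge0$ and minimize

$$c^Tx=-2x_{0,u_0}-\sum_{w\in F}x_{T,w}.$$

The vectors $b$ and $c$ are deterministic. The number of rows is at most $Tr^2M+T+2\le n^{2\kappa+26}$.

**LEMMA 3.2.** *With probability at least $1-3/n$, the following holds:*

*(i) The program belongs to $\mathcal L(n,n^{2\kappa+26})$.*

*(ii) Its optimal value is $-3$ if $u_T\in F$, and lies in $[-2.1,-2]$ otherwise.*

*(iii) Every optimal solution has $x_{T,u_T}\ge0.8$.*

*Proof.* There are at most $n^{2\kappa+27}$ Gaussian coefficients. Each exceeds $1/\sigma$ standard deviations from its mean with probability at most $2\exp(-1/(2\sigma^2))=2n^{-2\kappa-28}$. So, except with probability $2/n$, every $\alpha_w$ lies in $[0,2]$ and every $\alpha$ satisfies $|\alpha|\le\tau/\sigma\le1/n$ before marking.

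Given $t,u,w$, the number of marked rows of $(t,u,\pi_t(u))$ whose mask contains $w$ is hypergeometric. Its mean is at most $6J$ by Lemma 3.1(ii). By (3.1), all these numbers are at most $36J$, except with probability $n^22^{-36J}\le1/n$. Assume that both events occur.

Part (i) is now immediate from (3.2) and the budgets.

Let $x^*$ equal $1$ at the positions $(t,u_t)$ and $0$ elsewhere. We check that it satisfies the rows of a group $(t,u,v)$. If $u\ne u_t$, the left side of (3.2) is nonnegative. If $u=u_t$ and the row is unmarked, the left side is at least $-1/n$. If $u=u_t$ and the row is marked, then $v=u_{t+1}$, so the left side is at least $(-1-1/n)+1$. Hence $x^*$ is feasible. Its value is $-3$ if $u_T\in F$ and $-2$ otherwise.

Now let $x$ be any feasible point. Averaging the $q$ marked rows of the group $(t,u_t,u_{t+1})$ and using the budget of layer $t$ gives

$$\left(-1+\frac1n\right)x_{t,u_t}+\frac{72J}{q}+x_{t+1,u_{t+1}}\ge-\frac1n .$$

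Since $T\le2\sqrt n$ and $q\ge800JT$, summing over $t$ yields

$$x_{T,u_T}\ge x_{0,u_0}-\frac{2T}n-\frac{72JT}q\ge x_{0,u_0}-0.1.\tag{3.3}$$

The budgets always give $c^Tx\ge-3$, with equality only if $x_{0,u_0}=1$. If $u_T\notin F$, then (3.3) gives

$$-c^Tx\le2x_{0,u_0}+1-x_{T,u_T}\le x_{0,u_0}+1.1.$$

This proves (ii). It also shows that in both cases an optimal solution has $x_{0,u_0}\ge0.9$, so (iii) follows from (3.3). $\square$

Thus a method that solves the program learns whether $u_T\in F$. For an estimate of the value, this follows from (ii). For a point near an optimal solution, (iii) and the budget show that its largest coordinate in layer $T$ is at $u_T$.

*Remark* 3.1. The exponent comes from the three factors in $n\approx T\cdot q\cdot s$. The chain must be longer than the number of rounds. The masks must be sparse enough that each layer loses only $O(1/T)$ in (3.3), so $q$ must exceed $T$. Finally, a mask must have more entries than there are products $Ax$.

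## 4. Proof of the lower bound.

We work with the distribution of Construction 3.1, without conditioning on the events of Lemma 3.2. By fixing its random choices, we may assume that the method is deterministic. Put $Q=n^\kappa$. The *record* of a run is its sequence of requests and answers.

At any moment, let $\xi_{t,u}$ be the vector formed by the $(t,u)$ coordinates of all vectors $x$ submitted so far. It has at most $K$ entries.

**DEFINITION 4.1.** *A partition from Lemma 3.1* covers *$(t,u)$ if, with $B$ its block containing $u$, there are coefficients $\lambda_w$ such that*

$$\xi_{t,u}=\sum_{w\in B\setminus\{u\}}\lambda_w\xi_{t,w},\qquad\|\lambda\|^2\le\theta.\tag{4.1}$$

*The pair $(t,u)$ is* exposed *if more than half of the $N$ partitions fail to cover it. We write $\rho_t(u)$ for the first round whose submitted vectors make $(t,u)$ exposed, and set $\rho_t(u)=\infty$ if there is no such round.*

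An exposed pair remains exposed. The pairs exposed in a round are determined before that round is answered. We first show that there are few of them.

**LEMMA 4.1.** *In every run, at most $r/100$ addresses in each layer are exposed.*

*Proof.* Fix a layer $t$ and a block $B$. Let $P$ be the orthogonal projection in $\mathbb R^B$ onto the column space of the matrix with rows $\xi_{t,w}^T$, $w\in B$. Its trace is at most $K$.

Suppose that $P_{uu}\le\theta/2$, and let $y$ be column $u$ of $I-P$. Then

$$\sum_wy_w\xi_{t,w}=0,\qquad y_u=\|y\|^2=1-P_{uu}.$$

The coefficients $\lambda_w=-y_w/y_u$ have $\|\lambda\|^2=P_{uu}/(1-P_{uu})\le\theta$, so they satisfy (4.1).

Each block therefore has at most $2K/\theta$ uncovered addresses, and each partition has at most $2qK/\theta$. Counting pairs of a partition and an address it fails to cover, we find at most $4qK/\theta=r/100$ exposed addresses. $\square$

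The next lemma shows that a mark cannot be detected until its address is exposed.

**LEMMA 4.2.** *Fix a group $(t,u,v)$, fewer than $q$ marks in it, and arbitrary marks in the other groups. Stop the method so that no round exposing $(t,u)$ is answered. Then marking one more row, chosen uniformly among the unmarked rows of this group, changes the law of the record by $O(n^{-3})$.*

*Proof.* We proceed in three steps.

(i) *Likelihood ratios.* Let $g$ be the standard Gaussian vector consisting of all standardized random coefficients. Let $\mathcal I$ be the set of unmarked rows of the group, so that $|\mathcal I|\ge M/2$. Marking row $i\in\mathcal I$ amounts to replacing $g$ by $g+h_i$. Here $h_i$ has the single nonzero entry $-1/\tau$, at the coefficient $\alpha$ of that row. Below, $\Pr$ and $\mathbb E$ refer to the law without the new mark, and $\Pr_i$ to the law with row $i$ marked.

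Every entry of every answer is a known affine function of $g$. Let $\Pi$ be the orthogonal projection onto the span of the linear parts of these functions. Orthonormalize these linear parts in order. Each resulting vector $\phi$ is determined by the earlier answers. Under a shift $h$, the corresponding observation is conditionally $N(\phi^Th,1)$. Hence, for every fixed $h$, the likelihood ratio of the record is

$$L_h=\exp\left(g^T\Pi h-\tfrac12\|\Pi h\|^2\right).$$

In particular,

$$\mathbb EL_h=1,\qquad L_hL_{h'}=L_{h+h'}\exp(h^T\Pi h').\tag{4.2}$$

These formulas also hold if the method is stopped earlier.

(ii) *Most rows are only slightly observed.* Write $\Pi=\Pi'+\Pi''$, where $\Pi'$ is the orthogonal projection corresponding to the products $Ax$ alone. Each entry of $Ax$ involves a single row, so $\Pi'$ is block diagonal with respect to rows. The matrix $\Pi''$ is an orthogonal projection of rank at most $nQ$.

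Suppose that the tuple of row $i$ contains a partition that covers $(t,u)$. In the coordinates of $g$ belonging to this row, the linear part of $(Ax)_i$ is

$$\phi(x)=\big(\tau x_{t,u},\ (\sigma x_{t,w})_{w\in S_i(u)}\big).$$

Extend the vector $\lambda$ of (4.1) by zeros, and set $\tilde h=(0,-\lambda/\sigma)$. Then $h_i^T\phi(x)=\tilde h^T\phi(x)$ for every answered $x$. Consequently $\Pi'h_i=\Pi'\tilde h$, and

$$\|\Pi'h_i\|^2\le\theta/\sigma^2=\log n.\tag{4.3}$$

The answered vectors do not expose $(t,u)$. By Lemma 3.1(i), inequality (4.3) therefore holds for all but $n^{-13}M$ rows of the group at the end of the run. For those rows it holds at all earlier times as well.

Call each round, and each product $A^Ty$, a *step*. There are at most $k+Q\le2Q$ steps. Consider the condition

$$\|\Pi''h_i\|^2\le\beta:=n^{-6}.\tag{4.4}$$

The vectors $h_i$ are orthogonal, so after each step $\sum_i\|\Pi''h_i\|^2\le nQ/\tau^2$. The number of rows that ever violate (4.4) is thus at most

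$$\frac{2nQ^2}{\tau^2\beta}=2n^{-13}M.$$

Let $\mathcal E_i$ be the event that (4.3) and (4.4) hold after every step. We have shown that

$$\frac1{|\mathcal I|}\sum_i\Pr(\mathcal E_i^c)\le6n^{-13}.$$

We need a similar estimate when row $i$ is marked. Stop the method just before answering the first step that would make row $i$ violate (4.3) or (4.4). This is possible because the new projections are determined by the request. The stopped record determines $\mathcal E_i$. By (4.2), its likelihood ratio has second moment at most $n\exp(\beta)\le2n$. The Cauchy–Schwarz inequality gives

$$\Pr\nolimits_i(\mathcal E_i^c)\le\big(2n\Pr(\mathcal E_i^c)\big)^{1/2}.$$

By concavity of the square root,

$$\omega:=\frac1{|\mathcal I|}\sum_i\Pr\nolimits_i(\mathcal E_i^c)\le\sqrt{12}\,n^{-6}.$$

(iii) *The second moment.* The likelihood ratio for a random new mark is $L=|\mathcal I|^{-1}\sum_iL_{h_i}$. Put

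$$\tilde L=\frac1{|\mathcal I|}\sum_iL_{h_i}\mathbf 1_{\mathcal E_i}.$$

Then $\tilde L\le L$ and $\mathbb E\tilde L=1-\omega$. On $\mathcal E_i\cap\mathcal E_j$ with $i\ne j$, we have $h_i^T\Pi h_j=h_i^T\Pi''h_j\le\beta$. On $\mathcal E_i$, we have $h_i^T\Pi h_i\le\log n+\beta$. So (4.2) gives

$$\mathbb E\tilde L^2\le\exp(\beta)\,(1+n/|\mathcal I|)=1+O(n^{-6}).$$

The distance between the two laws is

$$\mathbb E(1-L)_+\le\big(\mathbb E(1-\tilde L)^2\big)^{1/2}=\big(\mathbb E\tilde L^2-1+2\omega\big)^{1/2}=O(n^{-3}).\qquad\square$$

**COROLLARY 4.1.** *Let $\pi'$ arise from $\pi$ by interchanging the values $\pi_\ell(u)$ and $\pi_\ell(z)$. Stop the method when it submits a round that exposes $(\ell,u)$ or $(\ell,z)$, recording the request but not the answer. The laws of the stopped record given $\pi$ and given $\pi'$ are within $\epsilon=O(n^{-2})$ of each other.*

*Proof.* Compare each law with the one in which Step 3 is omitted for $(\ell,u)$ and $(\ell,z)$. That law is the same for $\pi$ and $\pi'$. Restore the $2q$ missing marks one at a time. At each stage, condition on the marks already present and apply Lemma 4.2. The total distance is at most $4q\cdot O(n^{-3})$, and $q\le n$. $\square$

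A method may still expose a constant fraction of every layer, and it may follow many chains at once from the middle. We show that this does not help it with the main chain. Here it matters that the pointers are permutations, so that different chains never merge.

For $\ell<T$ and $z\in W$, write $z_\ell=z$ and $z_{t+1}=\pi_t(z_t)$ for the chain starting at $(\ell,z)$. The *switch at $(\ell,z)$* interchanges $\pi_\ell(u_\ell)$ and $\pi_\ell(z)$. It leaves $u_0,\dots,u_\ell$ unchanged and interchanges $u_t$ with $z_t$ for all $t>\ell$. It is an involution, so it preserves the law of $\pi$.

**LEMMA 4.3.** *The probability that $\rho_t(u_t)<\infty$ for all $t<T$ is at most $0.04$.*

*Proof.* Call a layer $\ell<T$ *leading* if

$$\rho_j(u_j)<\rho_\ell(u_\ell)\ \text{ for all }j<\ell,\qquad\text{and}\qquad\rho_\ell(u_\ell)<\infty.$$

Leading layers have strictly increasing exposure rounds. There are therefore at most $k=T/2$ of them.

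Fix $t$ with $0<t<T$. For $\ell<t$ and $z\in W$, define three events:

- $\mathcal B_\ell$: layer $\ell$ is leading, and $\rho_j(u_j)\le\rho_\ell(u_\ell)$ for $\ell<j\le t$.
- $\mathcal B_{\ell,z}$: the event $\mathcal B_\ell$ occurs, and $\rho_\ell(z)>\rho_\ell(u_\ell)$.
- $\mathcal C_{\ell,z}$: layer $\ell$ is leading, $\rho_\ell(z)>\rho_\ell(u_\ell)$, and $\rho_j(z_j)\le\rho_\ell(u_\ell)$ for $\ell<j\le t$.

Given $\pi$, the last two events are determined by the record stopped at the first exposure of $(\ell,u_\ell)$ or $(\ell,z)$. The switch at $(\ell,z)$ turns one into the other. By Corollary 4.1,

$$\Pr(\mathcal B_{\ell,z})\le\Pr(\mathcal C_{\ell,z})+\epsilon.\tag{4.5}$$

By Lemma 4.1,

$$\sum_z\Pr(\mathcal B_{\ell,z})\ge0.99\,r\Pr(\mathcal B_\ell).\tag{4.6}$$

We claim that at most $r/100$ of the events $\mathcal C_{\ell,z}$ occur in any run. Each one that occurs provides an exposed address $z_t$ in layer $t$. It suffices to show that these addresses are distinct.

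For a fixed $\ell$, they are distinct because the pointers are permutations. Suppose next that $\mathcal C_{\ell,z}$ and $\mathcal C_{\ell',z'}$ both occur, with $\ell<\ell'$ and $z_t=z'_t$. Then $z'=z_{\ell'}$, and

$$\rho_{\ell'}(z')\le\rho_\ell(u_\ell)<\rho_{\ell'}(u_{\ell'})<\rho_{\ell'}(z').$$

The first inequality comes from $\mathcal C_{\ell,z}$ and the other two from $\mathcal C_{\ell',z'}$. This contradiction proves the claim.

Summing (4.5) over $\ell$ and $z$ and using (4.6), we obtain

$$\sum_{\ell<t}\Pr(\mathcal B_\ell)\le\frac{0.01+T\epsilon}{0.99}\le0.02.$$

Call layer $t$ *skipped* if one of these events $\mathcal B_\ell$ occurs. The expected number of skipped layers is at most $0.02T$.

Now suppose that $\rho_t(u_t)$ is finite for every $t<T$. Then layer $0$ is leading. Every nonleading layer is skipped, with $\ell$ the last leading layer before it. So at least $T/2$ layers are skipped, and Markov's inequality completes the proof. $\square$

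*Proof of Theorem 2.1.* We first bound the probability that a method correctly guesses whether $u_T\in F$.

For $\ell<T$, let $\mathcal G_\ell$ be the event that $\ell$ is the first layer with $\rho_\ell(u_\ell)=\infty$. If $\mathcal G_\ell$ occurs and $\rho_\ell(z)=\infty$, then the stopped record of Corollary 4.1 is the whole record, and it determines the guess. Applying the switch at $(\ell,z)$, we get

$$\Pr\big(\mathcal G_\ell,\ \rho_\ell(z)=\infty,\ \text{the guess is true of }u_T\big)\le\Pr\big(\mathcal G_\ell,\ \text{the guess is true of }z_T\big)+\epsilon.$$

Sum over $z$ and $\ell$. On the left, at least $0.99r$ addresses $z$ are unexposed. On the right, $z\mapsto z_T$ is a bijection, so the guess is true of $z_T$ for exactly $r/2$ addresses $z$. The events $\mathcal G_\ell$ are disjoint, and by Lemma 4.3 one of them occurs with probability at least $0.96$. Therefore

$$\Pr(\text{the guess is correct})\le0.04+\frac{0.5+T\epsilon}{0.99}\le0.55.$$

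Finally, condition the distribution on the conclusions of Lemma 3.2. It is then supported on $\mathcal L(n,n^{2\kappa+26})$, and a method that solves the program can guess correctly. Its probability of doing so is at most $0.55/(1-3/n)\le3/5$. $\square$

## 5. Newton-type methods.

We now give the method a linear solver. Let $D$ and $E$ be symmetric positive semidefinite matrices chosen by the method. They need not be diagonal, and their condition numbers are unrestricted. Put $H=E+A^TDA$.

An *$\eta$-accurate normal matrix* is a symmetric matrix $\tilde H$ with

$$(1-\eta)H\preceq\tilde H\preceq(1+\eta)H.$$

If $H$ is nonsingular, an *$\eta$-accurate solve* with right-hand side $f$ returns a vector $z$ with

$$\|z-H^{-1}f\|_H\le\eta\,\|H^{-1}f\|_H.$$

A method using these operations is *reliable* on a class if it solves each program in the class with probability at least $2/3$, however the answers are chosen within the tolerance.

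The following lemma is the familiar sketching technique (see Sarlós [16]), with the two kinds of products counted separately.

**LEMMA 5.1.** *Let $a\ge1$ be an integer and let $0<\eta<1$. Each of the following can be done with failure probability at most $2\exp(-n/2)$:*

*(i) computing an $(n^{-a}/2)$-accurate normal matrix from $100n^{2a+1}$ products $A^Ty$;*

*(ii) performing an $\eta$-accurate solve with $\nu$ products $Ax$ and $100n^3+\nu$ products $A^Ty$, where $\nu=\lceil\log(1/\eta)/\log n\rceil$.*

*Proof.* Let $\Phi$ have $d=100n^{2a+1}$ rows and independent $N(0,1/d)$ entries. The matrix $B=\Phi D^{1/2}A$ is obtained from $d$ products $A^Ty$.

A $d\times n'$ standard Gaussian matrix with $n'\le n\le d$ has all its singular values within $2\sqrt n$ of $\sqrt d$, except with probability $2\exp(-n/2)$ [7, Theorem II.13]. Apply this to the restriction of $\sqrt d\,\Phi$ to the range of $D^{1/2}A$. It follows that $\tilde H=E+B^TB$ has accuracy $5\sqrt{n/d}=n^{-a}/2$. This proves (i).

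For (ii), take $a=1$. The operator $I-\tilde H^{-1}H$ then has $H$-norm at most $1/n$. Starting from $z=0$, perform $\nu$ updates

$$z\leftarrow z+\tilde H^{-1}(f-Hz).$$

Each update needs one product of each kind, and the final relative error is at most $n^{-\nu}\le\eta$. $\square$

**THEOREM 5.1.** *(i) There is an absolute constant $\gamma_0>0$ such that the following holds for all sufficiently large $n$ and all $\eta\in(0,1)$. Suppose that a randomized method is reliable on $\mathcal L(n,n^{34})$ and accesses $A$ through at most $S$ operations, each an exact product with $A$ or $A^T$ or an $\eta$-accurate solve. Then*

$$S\ \ge\ \gamma_0\,\frac{(n/\log n)^{1/3}}{\lceil\log(1/\eta)/\log n\rceil}.$$

*(ii) For each integer $a\ge1$ there is $\gamma_a>0$ such that the following holds for all sufficiently large $n$. Suppose that a randomized method is reliable on $\mathcal L(n,n^{6a+30})$ and works in $k\ge1$ rounds of at most $p$ products $Ax$ each. Suppose that its only other access to $A$ is through at most $n^a$ products $A^Ty$ and $n^{-a}$-accurate normal matrices. Then*

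$$k\ \ge\ \gamma_a\left(\frac{n}{p\log n}\right)^{1/3}.$$

*Proof.* In (i), let $\nu$ be as in Lemma 5.1. We may assume that $S\nu\le n^{1/3}$, since otherwise there is nothing to prove. Implement every solve by Lemma 5.1(ii). For large $n$ this gives an $(S\nu,S\nu,n^4)$-method.

In (ii), implement every normal matrix by Lemma 5.1(i). For large $n$ this gives a $(k,pk,n^{3a+2})$-method.

In either case, replacing each failed answer by the exact one would give answers within the tolerance. The probability that any answer fails tends to zero. So the implemented method solves every program of the class with probability at least $2/3-o(1)>3/5$.

By Theorem 2.1, with $\kappa=4$ and $\kappa=3a+2$ respectively, condition (2.1) must fail. This means $(S\nu)^3>\gamma n/\log n$ in the first case and $pk^3>\gamma n/\log n$ in the second. $\square$

In part (ii), the method may factorize each normal matrix and use it with any number of right-hand sides at no cost. Even with $n^{1-\delta}$ products $Ax$ per round, for a fixed $\delta>0$, it needs a polynomial number of rounds.

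*Remark* 5.1. Consider Algorithm 3.1 of [19]. Write $X,Y$ for the diagonal matrices of its primal and dual iterates, $S,Z$ for those of the corresponding slacks, and $\vartheta$ for its current regularization parameter. Multiplying the reduced system of [19, Section 6] by $X^{-1}$ gives (1.2) with

$$E=X^{-1}S+\vartheta I,\qquad D=(Z+\vartheta Y)^{-1}Y.$$

The right-hand side, the remaining directions and the line searches need a bounded number of products per iteration. Theorem 5.1 therefore applies to every reliable inexact implementation of that algorithm. It continues to apply after any change in the regularization, the neighborhood or the stepsize rule.

## 6. Conclusions.

We have shown that no choice of path and no use of randomization brings the number of Newton steps for tall linear programs below a constant times $(n/\log n)^{1/3}$, as long as the method tolerates inverse-polynomial errors in its solves. The obstruction lies in the evaluation of the slacks, since it persists when accurate normal matrices are supplied free of charge. In the worst case, this many steps pass before the iterates come within $1/4$ of the least 2-norm solution, whatever the local rate of convergence may be.

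Three questions remain. Where between $1/3$ and $1/2$ is the true exponent? Does the bound hold with $m=O(n)$? Does it hold for methods that depend on exact solutions of (1.2)?

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] X. Allamigeon, S. Gaubert and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, in Proc. 54th ACM STOC, 2022.

[3] S. Assadi, Y. Chen and S. Khanna, *Polynomial pass lower bounds for graph streaming algorithms*, in Proc. 51st ACM STOC, 2019.

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, in Proc. 33rd COLT, 2020.

[5] J. L. Carter and M. N. Wegman, *Universal classes of hash functions*, J. Comput. System Sci., 18 (1979), pp. 143–154. (The partitions in Lemma 3.1 form such a class.)

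[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, in Proc. 6th ITCS, 2015.

[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[8] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[9] A. Deza, E. Nematollahi and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Programming, 113 (2008), pp. 1–14.

[10] J. Diakonikolas and G. Kornowski, *Nearly-tight oracle complexity of packing and covering linear programs*, arXiv:2611.30805, 2026.

[11] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990.

[12] Y. T. Lee and A. Sidford, *Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves*, arXiv:1910.08033, 2019.

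[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., 22 (1993), pp. 211–219.

[15] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Math. Programming, 40 (1988), pp. 59–93.

[16] T. Sarlós, *Improved approximation algorithms for large matrices via random projections*, in Proc. 47th IEEE FOCS, 2006.

[17] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. 50th ACM STOC, 2018.

[18] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

[19] Y.-B. Zhao and D. Li, *Locating the least 2-norm solution of linear programs via a path-following method*, SIAM J. Optim., 12 (2002), pp. 893–912.
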